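# Rényi Regularized Optimal Transport in High Dimensions as a Mixture of KL Regularized Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bresch and Stein interpolate between optimal transport (OT) and Kullback–Leibler (KL) regularized OT with the Rényi divergences of order $\alpha\in(0,1)$. Both endpoints are additive on product measures, and so is the divergence. We ask what becomes of the interpolation when the number $n$ of factors grows. We show that, up to an error that is uniform in $\alpha$, the Rényi problem equals a KL problem with a *random* regularization parameter. This also holds for isotropic log-concave marginals without product structure. For products, the whole interpolation takes place in the window $1-\alpha\asymp 1/n$, and it has a phase transition for every non-separable cost. Above a critical order, the Rényi and KL values differ by $O(1)$. Below it, the Rényi plans split into KL plans with different parameters. We compute the resulting term of order $\sqrt n$ and show how the source point determines the parameter with which it is transported.

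## 1 Introduction

For probability measures $\mu,\nu$, a cost $c$, a parameter $\varepsilon>0$ and an order $\alpha\in(0,1)$, Bresch and Stein [3] introduced

$$\mathrm{OT}_{\varepsilon,\alpha}(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\ \langle c,\pi\rangle+\varepsilon\,\mathrm R_\alpha(\pi\mid\mu\otimes\nu).$$

For fixed marginals, this value tends to the unregularized cost $\mathrm{OT}$ as $\alpha\searrow0$ and to Cuturi's KL regularized cost $\mathrm{OT}_\varepsilon$ [6] as $\alpha\nearrow1$.

Replace the marginals by $\mu^{\otimes n},\nu^{\otimes n}$ and the cost by $\sum_i c(x_i,y_i)$. Then both endpoints are multiplied by $n$. The Rényi divergence is additive on products as well, which distinguishes it from the Tsallis divergence of the same order. *Does $\mathrm{OT}_{\varepsilon,\alpha}$ tensorize, and if not, what does it compute in high dimensions?*

The asymptotic theory of regularized OT mostly keeps the marginals fixed. The limit $\varepsilon\to0$ is quantified in [5, 7] and, with sharp constants, in [4]. Suguro and Yachimura [16] bound the difference between Tsallis and KL regularization by $O(q-1)$ as the order $q$ decreases to one. Terjék and González-Sánchez [17] treat divergences of linear growth, whose plans can have a singular part.

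Closest to our question are two works on product measures. Yu [19] derives limit theorems for Strassen's excess-cost problem, including a Gaussian transport problem at the scale $\sqrt n$. Esposito et al. [9] disprove a Rényi version of Marton's inequality, using that a mixture containing the reference measure has bounded Rényi divergence. Neither work concerns $\mathrm{OT}_{\varepsilon,\alpha}$, and we know of no earlier result on its high-dimensional behavior for $\alpha<1$.

In this paper, we compare $\mathrm{OT}_{\varepsilon,\alpha}$ with

$$\mathrm M_{\varepsilon,s}=\inf\Big\{\mathbb E\Big[\mathrm{OT}_\eta+s\,\eta\ln\frac\eta\varepsilon\Big]:\ \eta\ge0\text{ random},\ \mathbb E\eta=\varepsilon\Big\},\qquad s=\frac{\alpha}{1-\alpha}.$$

The two agree to leading order whenever the dual potentials concentrate. For $n$-fold products and $s=n\tau$, we obtain under a mild assumption the expansion

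$$\mathrm{OT}_{\varepsilon,\alpha}(\mu^{\otimes n},\nu^{\otimes n})=n\,\mathrm M_{\varepsilon,\tau}(\mu,\nu)-D\sqrt n+o(\sqrt n),$$

where $D$ is given by a finite-dimensional Gaussian problem. The optimal $\eta$ is constant above a critical value $\tau_c\in(0,\infty)$ and non-constant below it.

Several ideas are borrowed. Cutting a plan along the level sets of its density is a form of information-spectrum slicing [11], and our sequential coupling is Marton's [14]. Random temperatures are used to generate power laws in superstatistics [2]. A second-order term shaped like (10) below occurs in variable-length compression [13].

**Outline of the Paper.** Section 2 proves the general comparison, Theorem 2.1, and applies it to log-concave marginals. Section 3 treats products: Theorem 3.1 gives the expansion and Theorem 3.2 describes the plans. Section 4 contains two examples, and Section 5 concludes. One coupling lemma is proved in the appendix.

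**Notation.** We write $\langle f,\mu\rangle=\int f\,\mathrm d\mu$ and $(f\oplus g)(x,y)=f(x)+g(y)$, and use $0\cdot\infty=0\ln0=0$. The standard deviation under $\mu$ is $\operatorname{sd}_\mu$. If $p$ is the density of the absolutely continuous part of $\pi$ with respect to $\theta$, then $\mathrm R_\alpha(\pi\mid\theta)=\frac1{\alpha-1}\ln\langle p^\alpha,\theta\rangle$. Throughout,

$$s=\frac\alpha{1-\alpha},\qquad \ell(\eta)=\eta\ln\frac\eta\varepsilon-\eta+\varepsilon\ \ge\ (\sqrt\eta-\sqrt\varepsilon)^2 .$$

## 2 Comparison with KL regularized optimal transport

Let $X$ be Polish and $\mu,\nu\in\mathcal P(X)$. Let $c\ge0$ be continuous and bounded by $c_1\oplus c_2$ with $c_1\in L^1(\mu)$, $c_2\in L^1(\nu)$. Put

$$\theta=\mu\otimes\nu,\qquad\Delta=\langle c,\theta\rangle-\mathrm{OT}.$$

All regularized values lie in $[\mathrm{OT},\mathrm{OT}+\Delta]$, so we assume $\Delta>0$. This excludes exactly the costs that are $\theta$-a.e. of the form $f\oplus g$. A *Rényi plan* is any minimizer of $\mathrm{OT}_{\varepsilon,\alpha}$. One exists by weak compactness and lower semicontinuity. We use neither uniqueness nor absolute continuity of these plans.

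For $\eta\ge0$, let $\mathrm{OT}_\eta=\min_{\pi\in\Pi(\mu,\nu)}\langle c,\pi\rangle+\eta\,\mathrm{KL}(\pi\mid\theta)$. There are potentials $f_\eta\in L^1(\mu)$ and $g_\eta\in L^1(\nu)$ with $\langle f_\eta\oplus g_\eta,\theta\rangle=\mathrm{OT}_\eta$. They satisfy $f_0\oplus g_0\le c$ [18, Thm. 5.10], and for $\eta>0$ the unique optimal plan is $\pi_\eta=e^{(f_\eta\oplus g_\eta-c)/\eta}\theta$ [15, Thm. 4.2]. For any probability measure $\gamma$ that integrates the cost and the potentials, we define

$$\Gamma_\eta(\gamma)=\langle c-f_\eta\oplus g_\eta,\gamma\rangle+\eta\,\mathrm{KL}(\gamma\mid\theta)\ \ge 0. \tag{1}$$

For $\eta>0$, this equals $\eta\,\mathrm{KL}(\gamma\mid\pi_\eta)$. We measure the concentration of the potentials by

$$\sigma=\sup_{\eta>0}\ \big[\operatorname{sd}_\mu(f_\eta-f_0)+\operatorname{sd}_\nu(g_\eta-g_0)\big].$$

### 2.1 Mixed KL Regularized Optimal Transport

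**Definition 2.1** (Mixed problem). For $\varepsilon,s>0$, let $\mathrm M_{\varepsilon,s}$ be the infimum of $\mathbb E[\mathrm{OT}_\eta+s\ell(\eta)]$ over random variables $\eta\ge0$ with mean $\varepsilon$.

This is the value at $\varepsilon$ of the convex envelope of $\eta\mapsto\mathrm{OT}_\eta+s\ell(\eta)$, so two-valued $\eta$ suffice. Clearly $\mathrm{OT}\le\mathrm M_{\varepsilon,s}\le\mathrm{OT}_\varepsilon$. Taking $\eta=\varepsilon/t$ with probability $t=\min\{1,\varepsilon s/\Delta\}$, and $\eta=0$ otherwise, gives

$$\mathrm M_{\varepsilon,s}-\mathrm{OT}\le\varepsilon s\Big(1+\ln_+\frac{\Delta}{\varepsilon s}\Big). \tag{2}$$

**Lemma 2.1** (Mixing plans). *Let $(m_j)$ be a finite probability vector, $\eta_j\ge0$ and $\gamma_j\in\mathcal P(X\times X)$. If $\sum m_j\eta_j=\varepsilon$ and $\sum m_j\gamma_j\in\Pi(\mu,\nu)$, then*

$$\mathrm{OT}_{\varepsilon,\alpha}\le\sum_j m_j\big[\langle c,\gamma_j\rangle+\eta_j\mathrm{KL}(\gamma_j\mid\theta)+s\ell(\eta_j)\big].$$

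*In particular, $\mathrm{OT}_{\varepsilon,\alpha}\le\mathrm M_{\varepsilon,s}$.*

*Proof.* By [8, Thm. 30], we have $\mathrm R_\alpha(\pi\mid\theta)\le\mathrm{KL}(\rho\mid\theta)+s\,\mathrm{KL}(\rho\mid\pi)$ for every probability measure $\rho$. Take $\pi=\sum m_j\gamma_j$ and $\rho=\varepsilon^{-1}\sum m_j\eta_j\gamma_j$. Convexity gives $\varepsilon\,\mathrm{KL}(\rho\mid\theta)\le\sum m_j\eta_j\mathrm{KL}(\gamma_j\mid\theta)$. Data processing gives $\varepsilon\,\mathrm{KL}(\rho\mid\pi)\le\sum m_j\ell(\eta_j)$. For the last claim, let $\gamma_j$ be optimal for $\mathrm{OT}_{\eta_j}$. ∎

### 2.2 Slicing a Rényi Plan

For the converse, we read off a random regularization parameter from the density of the plan. Write $Z(\eta)=f_\eta\oplus g_\eta-\mathrm{OT}_\eta$. For fixed $\eta$, this function has mean zero under every coupling of $\mu$ and $\nu$.

**Lemma 2.2** (Slicing). *Let $\sigma<\infty$ and $h\in(0,\frac12]$. Let $\pi$ be a Rényi plan and $\mathbb E$ the expectation under $\pi$. There are $\tilde h\in[h,2h]$ and a measurable map $K\colon X\times X\to\mathbb N_0$ with the following properties. Put*

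$$\eta_k=\varepsilon\tilde h^2k^2,\qquad\hat\eta=\eta_K,\qquad t_k=\pi(K=k),\qquad\pi^k=\pi(\,\cdot\mid K=k),$$

$$V=1+\mathbb E(K-1/\tilde h)^2,\qquad\bar\Gamma=\sum_kt_k\Gamma_{\eta_k}(\pi^k).$$

*Then $\mathbb E\hat\eta=\varepsilon$,*

$$V\le9+\frac2{h^2}\min\Big\{1,\frac\Delta{\varepsilon s}\Big\},\qquad|\mathbb EZ(\hat\eta)|\le3\sigma V^{1/4}, \tag{3}$$

*and*

$$\mathrm{OT}_{\varepsilon,\alpha}\ge\mathbb E\big[\mathrm{OT}_{\hat\eta}+(s-1)\ell(\hat\eta)+Z(\hat\eta)\big]+\bar\Gamma-\varepsilon\ln(9V)-8(s+1)\varepsilon h^2. \tag{4}$$

*Proof.* **1. The parameter before rounding.** Let $R=\mathrm R_\alpha(\pi\mid\theta)$. Comparison with the plan $\theta$ gives $\varepsilon R\le\Delta$. Choose a Borel set $A$ on which $0<p<\infty$ and such that $\pi|_A=p\theta$ is the absolutely continuous part of $\pi$. Set $u=p^{\alpha-1}/\langle p^\alpha,\theta\rangle$ on $A$ and $u=0$ elsewhere. Then $\mathbb Eu=1$. Since $s+1=1/(1-\alpha)$,

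$$\ln p+(s+1)\ln u=R\quad\text{on }A. \tag{5}$$

Integrating against $\rho=u\pi$ gives $\mathrm{KL}(\rho\mid\theta)+s\,\mathrm{KL}(\rho\mid\pi)=R$. Hence

$$\mathbb E(\sqrt u-1)^2\le\mathbb E[u\ln u]\le\frac{\Delta}{\varepsilon s}.$$

**2. Rounding.** Let $K=\lfloor\sqrt u/h\rfloor$, $v=h^2K^2$ and $\bar v=\mathbb Ev$. As $0\le\sqrt u-\sqrt v\le h$, we have $1-h\le\sqrt{\bar v}\le1$. Put $\tilde h=h/\sqrt{\bar v}$ and $\hat u=v/\bar v=\hat\eta/\varepsilon$. Then $\mathbb E\hat u=1$. In $L^2(\pi)$, we have

$$\|\sqrt{\hat u}-1\|\le\sqrt2\qquad\text{and}\qquad\|\sqrt{\hat u}-1\|\le\|\sqrt u-1\|+2h.$$

These imply the bound on $V=1+\|\sqrt{\hat u}-1\|^2/\tilde h^2$.

Cauchy–Schwarz with the weights $w_k=1+(k-1/\tilde h)^2/V$ yields

$$\Big(\sum_k\sqrt{t_k}\Big)^2\le\sum_kt_kw_k\sum_kw_k^{-1}\le2\Big(1+\int_{\mathbb R}\frac{\mathrm dz}{1+z^2/V}\Big)\le9\sqrt V. \tag{6}$$

Since $\|Z(\eta_k)-Z(0)\|\le\sigma$, we get $\mathbb E|Z(\hat\eta)-Z(0)|\le\sigma\sum_k\sqrt{t_k}$. This proves (3).

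**3. The rounding error.** For $0\le v\le u$, we have $v\ln(v/u)-v+u\le2(\sqrt u-\sqrt v)^2$. Indeed, $2(1-z)^2-2z^2\ln z+z^2-1$ vanishes at $z=1$ and has derivative $-4(1-z+z\ln z)\le0$. Therefore

$$\mathbb E\Big[\hat u\ln\frac{\hat u}u\Big]\le\frac{2h^2+\bar v-1}{\bar v}+\ln\frac1{\bar v}\le\frac{2h^2}{\bar v}\le8h^2. \tag{7}$$

Moreover, $J=\mathbb E[\hat u\ln\hat u]=\mathbb E\ell(\hat\eta)/\varepsilon$ is finite, because $\hat u\le4u$.

**4. The slices.** For $k\ge1$, the measure $\pi^k$ has $\theta$-density $p\mathbf 1_{K=k}/t_k$. Thus

$$\sum_kt_k\eta_k\mathrm{KL}(\pi^k\mid\theta)=\varepsilon\,\mathbb E[\hat u\ln p]+\varepsilon\,\mathbb E[\hat u\ln(1/t_K)].$$

By (5) and (7), the first expectation is at most $R-(s+1)J+8(s+1)h^2$. For the second, apply Gibbs' inequality $\mathbb E[\hat u\phi]\le J+\ln\mathbb Ee^\phi$ with $\phi=\frac12\ln(1/t_K)$. By (6), this bounds it by $2J+\ln(9V)$. Adding $\langle c,\pi\rangle$ and using (1) gives (4). ∎

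**Theorem 2.1** (Comparison, uniformly in the order). *There is a universal constant $C$ such that, for all $\varepsilon>0$ and $\alpha\in(0,1)$,*

$$0\le\mathrm M_{\varepsilon,s}-\mathrm{OT}_{\varepsilon,\alpha}\le C\Big(\Delta^{1/5}\sigma^{4/5}+\varepsilon\ln\big(2+\Delta/\varepsilon\big)\Big).$$

*Proof.* By Lemma 2.1, the difference lies in $[0,\Delta]$. So we may assume $B=\max\{\Delta^{1/5}\sigma^{4/5},\varepsilon\}\le\Delta$. For $s\le1$, the claim follows from $\mathrm M_{\varepsilon,s}\le\mathrm M_{\varepsilon,1}$ and (2).

For $s>1$, apply Lemma 2.2 with $h^2=\frac14\min\{1,B/(\varepsilon s)\}$. Then $8(s+1)\varepsilon h^2\le4B$ and $V\le17\Delta/B$. Consequently, $|\mathbb EZ(\hat\eta)|\le CB$ and $\ln(9V)\le\ln(153\Delta/\varepsilon)$. Finally,

$$\mathrm{OT}_\eta+(s-1)\ell(\eta)\ge\big(1-\tfrac1s\big)\big(\mathrm{OT}_\eta+s\ell(\eta)\big)+\tfrac1s\mathrm{OT}. \tag{8}$$

At $\eta=\hat\eta$, the right side has mean at least $\mathrm M_{\varepsilon,s}-(\mathrm M_{\varepsilon,s}-\mathrm{OT})/s$. By (2), this is at least $\mathrm M_{\varepsilon,s}-\varepsilon(1+\ln_+(\Delta/\varepsilon))$. Insert these bounds into (4). ∎

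### 2.3 Log-Concave Marginals

**Corollary 2.1.** *Let $\mu,\nu$ be isotropic log-concave measures on $\mathbb R^d$, $d\ge2$, and let $c(x,y)=|x-y|^2$. For all $\varepsilon>0$ and $\alpha\in(0,1)$,*

$$0\le\mathrm M_{\varepsilon,s}-\mathrm{OT}_{\varepsilon,\alpha}\le C\big(d^{3/5}(\ln d)^{2/5}+\varepsilon\ln(2+d/\varepsilon)\big).$$

*If $\alpha\ge d/(d+1)$, then $\mathrm M_{\varepsilon,s}=\mathrm{OT}_\varepsilon$.*

*Proof.* **1.** We have $\Delta\le2d$. The functions $\psi_\eta=(|\cdot|^2-f_\eta)/2$ have convex versions, which are finite in the interior of $\operatorname{supp}\mu$. For $\eta>0$, $\psi_\eta$ is a multiple of a log-Laplace transform, and $\nabla\psi_\eta(x)=\mathbb E_{\pi_\eta}[y\mid x]$. For $\eta=0$, its gradient is the Brenier map. In both cases, $\langle|\nabla\psi_\eta|^2,\mu\rangle\le d$. The same argument applies to $g_\eta$.

Isotropic log-concave measures have Poincaré constant at most $C\ln d$ [12]. Hence $\sigma\le C\sqrt{d\ln d}$, and Theorem 2.1 applies.

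**2.** Let $I_\eta=\mathrm{KL}(\pi_\eta\mid\theta)$, and let $H$ be the differential entropy of $\nu$, which is finite. Fix $\eta>0$ and put $\lambda=\varepsilon/\eta$. Let $q_x$ and $r_x$ be the Lebesgue densities of $y$ given $x$ under $\pi_\varepsilon$ and $\pi_\eta$.

Since $|\cdot|^2-g_\varepsilon$ is convex, $q_x$ is log-concave. For such densities, $\lambda\mapsto\lambda^d\int q_x^\lambda$ is log-concave [10, Thm. 2.9]. The tangent at $\lambda=1$ gives

$$\ln\int q_x^\lambda\le-d\ln\lambda+(\lambda-1)\Big(d+\int q_x\ln q_x\Big).$$

Insert this into Gibbs' inequality $\int r_x\ln r_x\ge\lambda\int r_x\ln q_x-\ln\int q_x^\lambda$ and integrate against $\mu$. We obtain

$$I_\eta-H\ge\lambda\Big(\frac{\mathrm{OT}_\varepsilon-\langle c,\pi_\eta\rangle}\varepsilon-H\Big)+d\ln\lambda-(\lambda-1)(d+I_\varepsilon-H).$$

After multiplication by $\eta$, this reads $\mathrm{OT}_\eta+d\,\ell(\eta)\ge\mathrm{OT}_\varepsilon+I_\varepsilon(\eta-\varepsilon)$. The inequality extends to $\eta=0$, since $\mathrm{OT}_\eta\to\mathrm{OT}$ [7, Prop. 3.1]. Taking expectations shows $\mathrm M_{\varepsilon,s}\ge\mathrm{OT}_\varepsilon$ for $s\ge d$. ∎

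## 3 The phase transition for product measures

In this section, $X$ is compact. We consider potentials on the supports of the marginals only and normalize them by $\langle f_\eta,\mu\rangle=0$. They can be chosen uniformly bounded and equicontinuous. We use the following facts from [5, Thm. 2.1 and its proof, Rem. 2.3, Cor. 2.4]:

- The map $\eta\mapsto\mathrm{OT}_\eta$ is continuous on $[0,\infty)$.
- On $(0,\infty)$, it is analytic with derivative $I_\eta=\mathrm{KL}(\pi_\eta\mid\theta)$.
- The map $\eta\mapsto(f_\eta,g_\eta)$ is analytic on $(0,\infty)$ in the supremum norm.

Let $\mathrm{OT}^{(n)}_{\varepsilon,\alpha}$ be the Rényi value for $\mu^{\otimes n},\nu^{\otimes n}$ and the cost $\sum_ic(x_i,y_i)$. The potentials of the product KL problems are the sums of $f_\eta$ and $g_\eta$ over the coordinates. Thus $\Delta$, $\sigma$ and $\mathrm M_{\varepsilon,s}$ become $n\Delta$, $\sqrt n\sigma$ and $n\mathrm M_{\varepsilon,s/n}$. Theorem 2.1 gives

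$$\sup_{\alpha\in(0,1)}\Big|\tfrac1n\mathrm{OT}^{(n)}_{\varepsilon,\alpha}-\mathrm M_{\varepsilon,s/n}\Big|=O(n^{-2/5}).$$

We now refine this estimate. From here on, constants $C$ may depend on all data except $n$.

### 3.1 Fixed Order

At a fixed order, tensorization fails: the regularization changes the value only logarithmically in $n$.

**Proposition 3.1.** *For fixed $\alpha\in(0,1)$ and $n\to\infty$,*

$$\mathrm{OT}^{(n)}_{\varepsilon,\alpha}=n\,\mathrm{OT}+\varepsilon s\Big(1+\ln\frac{n\Delta}{\varepsilon s}\Big)+o(1).$$

*Proof.* The upper bound follows from Lemma 2.1 and (2). For the lower bound, we use the weak duality inequality of [3] in the following form. Let $\beta>0$ and $w=\beta+\sum_i(c-f_0\oplus g_0)(x_i,y_i)$. For any coupling $\pi$, Hölder's inequality gives

$$\mathrm R_\alpha(\pi\mid\theta^{\otimes n})\ge-s\ln\langle w,\pi\rangle-\ln\langle w^{-s},\theta^{\otimes n}\rangle.$$

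The transport cost of $\pi$ is $n\,\mathrm{OT}-\beta+\langle w,\pi\rangle$, and $z-\varepsilon s\ln z\ge\varepsilon s(1-\ln(\varepsilon s))$ for $z>0$. Since $w\ge\beta$, Hoeffding's inequality implies $\langle w^{-s},\theta^{\otimes n}\rangle=(1+o(1))(n\Delta)^{-s}$. Let $n\to\infty$ and then $\beta\to0$. ∎

### 3.2 The Critical Window

We now set $s=n\tau$ for a fixed $\tau>0$, that is,

$$\alpha_n=1-\frac1{1+n\tau}.$$

**Proposition 3.2** (Critical parameter). *The number*

$$\tau_c=\sup_{\eta\ge0,\ \eta\ne\varepsilon}\frac{\mathrm{OT}_\varepsilon+I_\varepsilon(\eta-\varepsilon)-\mathrm{OT}_\eta}{\ell(\eta)}$$

*is positive and finite. On $(0,\tau_c]$, the function $\tau\mapsto\mathrm M_{\varepsilon,\tau}$ increases strictly from $\mathrm{OT}$ to $\mathrm{OT}_\varepsilon$. On $[\tau_c,\infty)$, it is constant.*

*Proof.* At $\eta=0$, the numerator is $\langle c-f_0\oplus g_0,\pi_\varepsilon\rangle$. This is positive, because $\Delta>0$ and $\pi_\varepsilon$ is equivalent to $\theta$. The numerator is $O((\eta-\varepsilon)^2)$ near $\varepsilon$ and $O(\eta)$ at infinity, so the quotient is bounded.

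The function $\mathrm{OT}_\eta+\tau\ell(\eta)$ agrees with its convex envelope at $\varepsilon$ exactly when it lies above its tangent there, that is, when $\tau\ge\tau_c$. The rest follows from (2), since $\mathrm M_{\varepsilon,\tau}$ is concave and nondecreasing in $\tau$. ∎

Since $\ell$ is superlinear, the infimum defining $\mathrm M_{\varepsilon,\tau}$ is attained. Let $\Lambda$ be a supporting line of the convex envelope at $\varepsilon$, so that $\Lambda(\varepsilon)=\mathrm M_{\varepsilon,\tau}$. Put

$$G(\eta)=\mathrm{OT}_\eta+\tau\ell(\eta)-\Lambda(\eta)\ge0,\qquad S=\{\eta\ge0:G(\eta)=0\}.$$

The minimizers in Definition 2.1 are exactly the $S$-valued variables with mean $\varepsilon$. The line $\Lambda$ is unique, as it is tangent at every positive point in the support of a minimizer. We call the elements of $S$ *phases*. For $\tau>\tau_c$, we have $S=\{\varepsilon\}$. For $\tau<\tau_c$, we have $\varepsilon\notin S$, and there are phases on both sides of $\varepsilon$.

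An assumption is needed only if unregularized OT is one of the phases:

> **(A)** If $0\in S$, then the continuous Kantorovich potentials are unique up to constants and $\liminf_{\eta\searrow0}G(\eta)/\eta>0$.

**Remark 3.1** (Scope of the assumption). Let $\kappa=\liminf_{\eta\searrow0}\frac{\mathrm{OT}_\eta-\mathrm{OT}}{\eta\ln(1/\eta)}$. We have

$$G(\eta)-G(0)=\mathrm{OT}_\eta-\mathrm{OT}-\tau\eta\ln(1/\eta)+O(\eta).$$

For $\tau>\kappa$, it follows that $0\notin S$, so (A) holds. On finite spaces, $\kappa=0$ and (A) always holds. If the Kantorovich potentials are unique, (A) holds for every $\tau\ne\kappa$.

Under (A), the set $S$ is finite. Indeed, $G$ is analytic on $(0,\infty)$ and superlinear, and its zeros do not accumulate at $0$.

Moreover, $\eta\mapsto(f_\eta,g_\eta)$ is continuous at every phase. For the phase $0$, this follows from Arzelà–Ascoli and uniqueness. A uniform limit $(f,g)$ of the potentials has dual value $\mathrm{OT}$, and it satisfies $f\oplus g\le c$ because each $\pi_\eta$ has mass one.

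**Definition 3.1** (Second-order coefficient). Let $(\xi_a)_{a\in S}$ and $(\zeta_a)_{a\in S}$ be centered Gaussian vectors with covariances $\operatorname{Cov}_\mu(f_a,f_b)$ and $\operatorname{Cov}_\nu(g_a,g_b)$. Set

$$D=-\min\ \mathbb E[\xi_\eta+\zeta_\eta]. \tag{9}$$

The minimum is over all joint laws of $(\eta,\xi,\zeta)$ with these marginals for $\xi$ and $\zeta$, with $\eta\in S$ and with $\mathbb E\eta=\varepsilon$.

The minimum exists by weak compactness and uniform integrability. Choosing $\eta$ independently of $(\xi,\zeta)$ shows $D\ge0$.

Suppose that $S=\{a,b\}$ and $\varepsilon=ta+(1-t)b$. Then it is optimal to take $\eta=a$ on the lower $t$-tails of $\xi_a-\xi_b$ and $\zeta_a-\zeta_b$. With the standard normal density $\varphi$ and distribution function $\Phi$, this gives

$$D=\big[\operatorname{sd}_\mu(f_a-f_b)+\operatorname{sd}_\nu(g_a-g_b)\big]\,\varphi\big(\Phi^{-1}(t)\big). \tag{10}$$

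The next lemma shows that moderately perturbed marginals can be coupled with a small gap. Here $\Gamma^{(n)}_a$ denotes (1) for the product problem.

**Lemma 3.1.** *Assume (A), and let $a\in S$ and $\beta>0$. There is $C_\beta$ such that, for every $n$, all $\mu',\nu'\in\mathcal P(X^n)$ with*

$$\mathcal K=\mathrm{KL}(\mu'\mid\mu^{\otimes n})+\mathrm{KL}(\nu'\mid\nu^{\otimes n})<\infty$$

*admit a coupling $\gamma$ with $\Gamma^{(n)}_a(\gamma)\le\beta\sqrt{n\mathcal K}+C_\beta\mathcal K$.*

*Proof.* This is shown in Appendix A. ∎

**Theorem 3.1** (Expansion in the critical window).

1. *If $\tau>\tau_c$, then $\ n\,\mathrm{OT}_\varepsilon-C\le\mathrm{OT}^{(n)}_{\varepsilon,\alpha_n}\le n\,\mathrm{OT}_\varepsilon$.*
2. *If (A) holds, then*
$$\mathrm{OT}^{(n)}_{\varepsilon,\alpha_n}=n\,\mathrm M_{\varepsilon,\tau}-D\sqrt n+o(\sqrt n).$$
3. *If (A) holds and $\tau<\tau_c$, then $D>0$, unless the potentials of all phases agree up to additive constants.*

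*Proof.* Apply Lemma 2.2 to a Rényi plan of the product problem. Here

$$Z_n(\eta)=\sum_{i=1}^n\big(f_\eta(x_i)+g_\eta(y_i)-\mathrm{OT}_\eta\big).$$

By (4), (8) and $\mathbb E\Lambda(\hat\eta)=\mathrm M_{\varepsilon,\tau}$, we have for $n\ge4/\tau$

$$\mathrm{OT}^{(n)}_{\varepsilon,\alpha_n}-n\,\mathrm M_{\varepsilon,\tau}\ge\mathbb E\big[Z_n(\hat\eta)+\tfrac{3n}4G(\hat\eta)\big]+\bar\Gamma-\varepsilon\ln(9V)-Cnh^2-C, \tag{11}$$

where $C$ does not depend on $h$. The left side is nonpositive by Lemma 2.1.

Put $\omega(\eta,a)=\|f_\eta-f_a\|_\infty+\|g_\eta-g_a\|_\infty$. Under any coupling, $Z_n(a)-Z_n(\eta)$ is the sum of two centered i.i.d. sums. By Hoeffding's lemma and Hölder's inequality, it is sub-Gaussian with variance proxy $n\omega(\eta,a)^2$. Integrating the tail bound gives, for $r\ge0$,

$$\mathbb E\big(Z_n(a)-Z_n(\eta)-r\big)_+\le2\sqrt n\,\omega(\eta,a)\exp\Big(-\frac{r^2}{2n\,\omega(\eta,a)^2}\Big). \tag{12}$$

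**1. Above the critical parameter.** Here $G\ge(\tau-\tau_c)\ell$. Also $\omega(\eta,\varepsilon)\le C|\sqrt\eta-\sqrt\varepsilon|$, since the potentials are bounded and depend smoothly on $\eta$ near $\varepsilon$. For large $n$, take $h=n^{-1/2}$ and write $z_k=|k-1/\tilde h|$. Then

$$nG(\eta_k)\ge z_k^2/C,\qquad\sqrt n\,\omega(\eta_k,\varepsilon)\le Cz_k.$$

Since $\mathbb EZ_n(\varepsilon)=0$, inequality (12) with $r=\frac n2G(\eta_k)$ yields

$$\mathbb E\big[Z_n(\hat\eta)+\tfrac n2G(\hat\eta)\big]\ge-C\sum_kz_ke^{-z_k^2/C}\ge-C.$$

The remaining part satisfies $\frac n4\mathbb EG(\hat\eta)\ge(V-1)/C\ge\varepsilon\ln(9V)-C$. Now (11) proves the first claim.

**2a. The lower bound.** Fix $\delta\in(0,\frac12]$ and take $h=\delta n^{-1/4}$. In (11), we then have $\ln V=O(\ln n)$ and $nh^2=\delta^2\sqrt n$. Let $a_k$ be a phase nearest to $\eta_k$, and put $\bar\eta_n=a_K$ and $\omega_k=\omega(\eta_k,a_k)$. By (12),

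$$\frac1{\sqrt n}\,\mathbb E\big[Z_n(\hat\eta)-Z_n(\bar\eta_n)+\tfrac n2G(\hat\eta)\big]\ge-\delta-\sum_k2\omega_k\exp\Big(-\frac{(\delta+\sqrt n\,G(\eta_k)/2)^2}{2\omega_k^2}\Big).$$

We claim that the sum tends to zero. Let $\eta_-=\frac12\min(S\setminus\{0\})$ and $\eta_+=2\max S$.

- Outside $[\eta_-,\eta_+]$, we have $G(\eta)\ge\eta/C$ by (A). For $\eta_k$ in this region, $\sqrt n\,G(\eta_k)\ge\delta^2k^2/C$. As the $\omega_k$ are bounded, these terms have a summable majorant independent of $n$. For fixed $k$, we have $\eta_k\to0$. Hence $\omega_k\to0$ if $0\in S$, and $\sqrt n\,G(\eta_k)\to\infty$ otherwise. By dominated convergence, this part of the sum tends to zero.
- Inside $[\eta_-,\eta_+]$, there are $O(n^{1/4})$ terms, and $\omega_k\le C\operatorname{dist}(\eta_k,S)$. The zeros of the analytic function $G$ have finite order, so $G(\eta_k)\ge\omega_k^q/C$ for some $q\ge1$. Since $1+z^q\ge z$ for $z\ge0$, we get $\delta+\sqrt n\,G(\eta_k)/2\ge n^{1/(2q)}\omega_k/C_\delta$. Each term is thus at most $C\exp(-n^{1/q}/C_\delta)$.

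This proves the claim. Letting $\delta=\delta_n\to0$ sufficiently slowly, we obtain

$$0\ge\mathrm{OT}^{(n)}_{\varepsilon,\alpha_n}-n\,\mathrm M_{\varepsilon,\tau}\ge\mathbb EZ_n(\bar\eta_n)+\tfrac n4\mathbb EG(\hat\eta)+\bar\Gamma-o(\sqrt n). \tag{13}$$

Since $S$ is finite, $|\mathbb EZ_n(\bar\eta_n)|\le C\sqrt n$. Hence $\mathbb EG(\hat\eta)\to0$. For each $\beta>0$, we have $\operatorname{dist}(\cdot,S)\le\beta+C_\beta G$. We conclude that

$$\mathbb E|\hat\eta-\bar\eta_n|\to0,\qquad\bar\Gamma=O(\sqrt n). \tag{14}$$

For $a\in S$, put

$$\xi^n_a=\frac1{\sqrt n}\sum_if_a(x_i),\qquad\zeta^n_a=\frac1{\sqrt n}\sum_i\big(g_a(y_i)-\mathrm{OT}_a\big).$$

The triples $(\bar\eta_n,\xi^n,\zeta^n)$ are bounded in $L^2$. By (14) and the central limit theorem, each of their subsequential limits in law is admissible in (9). Therefore $\liminf n^{-1/2}\,\mathbb EZ_n(\bar\eta_n)\ge-D$, and (13) gives the lower bound.

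**2b. The upper bound.** Let $(\eta,\xi,\zeta)$ be optimal in (9), and let $m_a=\mathbb P(\eta=a)$. By the central limit theorem in the Wasserstein distance and the gluing lemma, we can realize $x\sim\mu^{\otimes n}$ and $y\sim\nu^{\otimes n}$ jointly with this triple so that

$$\mathbb E|\xi^n-\xi|+\mathbb E|\zeta^n-\zeta|\to0.$$

For $m_a>0$, let $\mu_a,\nu_a$ be the laws of $x,y$ given $\eta=a$. Their densities with respect to the product measures are at most $1/m_a$. Lemma 3.1 therefore provides $\gamma_a\in\Pi(\mu_a,\nu_a)$ with $\Gamma_a^{(n)}(\gamma_a)=o(\sqrt n)$. By Lemma 2.1 and (1),

$$\mathrm{OT}^{(n)}_{\varepsilon,\alpha_n}\le n\sum_am_a\big(\mathrm{OT}_a+\tau\ell(a)\big)+\sqrt n\,\mathbb E[\xi^n_\eta+\zeta^n_\eta]+o(\sqrt n).$$

The right side equals $n\,\mathrm M_{\varepsilon,\tau}-D\sqrt n+o(\sqrt n)$.

**3. Positivity.** There are phases on both sides of $\varepsilon$, so some law $m$ on $S$ has full support and mean $\varepsilon$. Suppose that $f_a-f_b$ is not constant; the case of $g_a-g_b$ is symmetric. Start with independent $\eta\sim m$, $\xi$ and $\zeta$, which gives the value zero. On the event $\eta\in\{a,b\}$, redefine $\eta$ to be $a$ if $\xi_a-\xi_b$ lies below its $m_a/(m_a+m_b)$-quantile, and $b$ otherwise. This preserves the law of $\eta$ and makes the expectation in (9) negative. ∎

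### 3.3 Phase Separation of the Rényi Plans

Let $L_n=\frac1n\sum_i\delta_{(x_i,y_i)}$ be the empirical measure of the coordinates of a point $(x,y)\in X^n\times X^n$. Let $\mathcal O_a$ be the set of optimal plans for $\mathrm{OT}_a$, so that $\mathcal O_a=\{\pi_a\}$ for $a>0$. Distances between measures refer to a metric for weak convergence.

Under the KL plan, $L_n$ tends to $\pi_\varepsilon$. Under a Rényi plan with $\tau<\tau_c$, it remains random.

**Theorem 3.2** (Structure of the plans). *Assume (A), and let $\pi^{(n)}$ be any Rényi plans for $\mathrm{OT}^{(n)}_{\varepsilon,\alpha_n}$. There are measurable maps $\bar\eta_n\colon X^n\times X^n\to S$ such that the following hold under $\pi^{(n)}$.*

1. *We have $\mathbb E\bar\eta_n\to\varepsilon$, and $\operatorname{dist}(L_n,\mathcal O_{\bar\eta_n})\to0$ in probability.*
2. *Suppose that the functions $f_a$, $a\in S$, are pairwise distinct. Then there are constants $\lambda_a\in(-\infty,\infty]$ such that, with probability tending to one,*
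$$\bar\eta_n(x,y)=\operatorname*{argmin}_{a\in S}\Big\{\lambda_a+\frac1{\sqrt n}\sum_{i=1}^nf_a(x_i)\Big\}.$$

Thus the phase is asymptotically a function of the source point alone. The symmetric statement holds for $g_a$ and $y$.

*Proof.* We use the maps $\bar\eta_n$ from (13).

**1.** The mean converges by (14). Let $\chi$ be continuous with $|\chi|\le1$. For $k\ge1$, Hoeffding's lemma and Gibbs' inequality give

$$\mathbb E_{\pi^k}|\langle\chi,L_n-\pi_{\eta_k}\rangle|\le\sqrt{\tfrac2n\big(\mathrm{KL}(\pi^k\mid\pi_{\eta_k}^{\otimes n})+\ln2\big)}.$$

By Jensen's inequality and (14),

$$\mathbb E\big[\mathbf 1_{\hat\eta\ge\eta_-}|\langle\chi,L_n-\pi_{\hat\eta}\rangle|\big]\le\sqrt{\tfrac2n\big(\bar\Gamma/\eta_-+\ln2\big)}\to0.$$

Since $\hat\eta-\bar\eta_n\to0$ in probability and $\pi_\eta$ is continuous in $\eta>0$, this proves the claim on $\{\bar\eta_n>0\}$.

If $0\in S$, dropping the KL term in (1) gives

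$$0\le\mathbb E\big[\mathbf 1_{\bar\eta_n=0}\langle c-f_0\oplus g_0,L_n\rangle\big]\le\frac{\bar\Gamma}n+\mathbb E\big[\mathbf 1_{\bar\eta_n=0}\,\omega(\hat\eta,0)\big]\to0.$$

The marginals of $L_n$ tend to $\mu$ and $\nu$ in probability. Compactness of $\mathcal P(X\times X)$ now proves the claim on $\{\bar\eta_n=0\}$.

**2.** By (13) and Theorem 3.1, every subsequential limit of $(\bar\eta_n,\xi^n,\zeta^n)$ is optimal in (9). For any optimal triple, gluing along $\eta$ shows that $(\eta,\xi)$ minimizes $\mathbb E\xi_\eta$ among couplings of its marginals. By Kantorovich duality, $\eta$ almost surely minimizes $a\mapsto\lambda_a+\xi_a$ for suitable constants, with $\lambda_a=\infty$ for phases of probability zero.

The differences $\xi_a-\xi_b$ are nondegenerate, so ties have probability zero. Hence $\eta=T(\xi)$ for an almost everywhere continuous map $T$. The average of two optimal laws is again optimal, so $T$ is almost surely the same for all optimal triples. The portmanteau theorem gives $\pi^{(n)}(\bar\eta_n=T(\xi^n))\to1$. ∎

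## 4 Examples

### 4.1 Gaussian Marginals

Let $\mu=\nu=\mathcal N(0,I_d)$ and $c(x,y)=|x-y|^2$. For one coordinate, Gaussian couplings are optimal (cf. [1]), so

$$\mathrm{OT}_\eta=\min_{0\le r\le1}\ 2(1-r)-\tfrac\eta2\ln(1-r^2).$$

The minimizer $r_\eta$ solves $\eta=2(1-r^2)/r$. The second derivative of $\mathrm{OT}_\eta+\tau\ell(\eta)$ is

$$\frac1\eta\Big(\tau-\frac{r_\eta^2}{1+r_\eta^2}\Big).$$

For $\tau\ge\frac12$, the function is therefore convex. For $\tau<\frac12$, it is first concave and then convex, and its envelope starts with a chord from $\eta=0$. The chord is tangent where $2(1-r_\eta)=\tau\eta$, that is, at

$$r_\eta=\frac\tau{1-\tau},\qquad\eta_*=\frac{2(1-2\tau)}{\tau(1-\tau)}.$$

The critical parameter is thus $\tau_c=r_\varepsilon/(1+r_\varepsilon)$. With $\alpha_d=1-1/(1+d\tau)$, Corollary 2.1 yields

$$\lim_{d\to\infty}\frac{\mathrm{OT}_{\varepsilon,\alpha_d}(\mu,\nu)}d=\begin{cases}2(1-r_\varepsilon)-\dfrac\varepsilon2\ln(1-r_\varepsilon^2),&\tau\ge\tau_c,\\[2mm]\varepsilon\tau\Big(1+\ln\dfrac{\eta_*}\varepsilon\Big)+\varepsilon\ln\dfrac{1-\tau}{\sqrt{1-2\tau}},&\tau<\tau_c.\end{cases}$$

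As $\varepsilon\to0$, we have $\tau_c\to\frac12$. Hence the condition $s\ge d$ in Corollary 2.1 is optimal up to a factor of two.

### 4.2 Binary Marginals

Let $X=\{0,1\}$ and $c(x,y)=\mathbf 1_{x\ne y}$. Let $\mu$ be uniform, and let $\nu=(\nu_0,\nu_1)$ be non-uniform with full support. Then $\Delta>0$, and $0\notin S$ by Remark 3.1. With $z=f_\eta(0)-f_\eta(1)$, the first marginal constraint of $\pi_\eta$ reads

$$\nu_0\tanh\frac{1+z}{2\eta}=\nu_1\tanh\frac{1-z}{2\eta}.$$

This forces $0<|z|<1$. For such $z$, the ratio of the two hyperbolic tangents is strictly monotone in $\eta$, because $x\mapsto x/\sinh x$ is strictly decreasing on $(0,\infty)$. So different parameters have different potentials $f_\eta$.

Consequently, $D>0$ for every $\varepsilon>0$ and every $\tau<\tau_c$. By Theorem 3.2, the number of ones in $x$ asymptotically decides which phase transports $x$. The example also shows that an error of order $\sigma$ is unavoidable in Theorem 2.1.

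## 5 Conclusion

In high dimensions, Rényi regularized OT of order $\alpha<1$ is determined to leading order by the curve $\eta\mapsto\mathrm{OT}_\eta$ of KL regularized values. For products, lowering the order from one changes the value by only $O(1)$ until $1-\alpha$ reaches $1/(n\tau_c)$. Beyond that point, the interpolation towards unregularized OT proceeds by mixing KL plans with different parameters. At any fixed order, only a logarithmic correction to unregularized OT remains.

Three points are not settled here. We do not know whether the term $\Delta^{1/5}\sigma^{4/5}$ in Theorem 2.1 is optimal for general marginals. The second-order term is open when (A) fails, although the first-order formula still holds. Finally, the best general threshold for $s$ in Corollary 2.1 lies between $d/2$ and $d$.

## Appendix A Additional proofs

*Proof of Lemma 3.1.* **1. One coordinate.** Let $\gamma$ be optimal for $\mathrm{OT}_a(\mu',\nu')$. Extend its potentials $f',g'$ to $\operatorname{supp}\mu$ and $\operatorname{supp}\nu$, by $c$-transforms if $a=0$ and by the Schrödinger equations if $a>0$. With the normalization $\langle f',\mu\rangle=0$, they are bounded and equicontinuous, uniformly in $\mu',\nu'$. Since $\mathrm{KL}(\gamma\mid\theta)=\mathrm{KL}(\gamma\mid\mu'\otimes\nu')+\mathcal K$,

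$$\Gamma_a(\gamma)=\langle f'-f_a,\mu'\rangle+\langle g'-g_a,\nu'\rangle+a\mathcal K.$$

Let $r=\|\mu'-\mu\|+\|\nu'-\nu\|$ in the total variation norm. Pinsker's inequality gives $r\le2\sqrt{\mathcal K}$. We claim that

$$\langle f'-f_a,\mu\rangle+\langle g'-g_a,\nu\rangle\le Cr^2.$$

For $a=0$, the left side is nonpositive by weak duality. For $a>0$, weak duality bounds it by $a(\langle p',\theta\rangle-1)$, where $p'=e^{(f'\oplus g'-c)/a}$ is uniformly bounded. The Schrödinger equations give

$$\langle p',\theta\rangle-1=\langle p',(\mu-\mu')\otimes(\nu-\nu')\rangle,$$

which proves the claim. Subtracting, we obtain

$$\Gamma_a(\gamma)\le r\big(\|f'-f_a\|_\infty+\|g'-g_a\|_\infty\big)+C\mathcal K.$$

The bracket is bounded. It tends to zero as $r\to0$, by Arzelà–Ascoli. Indeed, every limit of $(f',g')$ solves the Schrödinger system of $(\mu,\nu)$, or its Kantorovich dual problem if $a=0$, and the normalized solution is unique. Treating small and large $r$ separately yields $\Gamma_a(\gamma)\le\beta\sqrt{\mathcal K}+C_\beta\mathcal K$.

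**2. Tensorization.** The plan $\gamma$ can be chosen measurably in $(\mu',\nu')$. For $a=0$, this is [18, Cor. 5.22]. For $a>0$, the plan is weakly continuous in the marginals by the same compactness argument.

Following [14], we couple $\mu',\nu'\in\mathcal P(X^n)$ one coordinate at a time. Given the past, draw $(x_i,y_i)$ from the plan $\gamma_i$ of Step 1 between $\mu'(\cdot\mid x_1,\dots,x_{i-1})$ and $\nu'(\cdot\mid y_1,\dots,y_{i-1})$. The resulting law $\gamma$ belongs to $\Pi(\mu',\nu')$.

Let $\mathcal K_i$ be the sum of the KL divergences of these two conditional laws from $\mu$ and $\nu$. The chain rule gives $\sum_i\mathbb E\mathcal K_i=\mathcal K$. By the chain rule again and Jensen's inequality,

$$\Gamma_a^{(n)}(\gamma)=\sum_i\mathbb E\,\Gamma_a(\gamma_i)\le\sum_i\mathbb E\big[\beta\sqrt{\mathcal K_i}+C_\beta\mathcal K_i\big]\le\beta\sqrt{n\mathcal K}+C_\beta\mathcal K.\qquad∎$$
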